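# The Price of Unknown Rationality in Dual Active Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual active learning chooses both the conversation to be labeled and the teacher who labels it. Its guarantees assume that every teacher's rationality is known. We determine how many labels are needed without this assumption. For a $d$-dimensional linear reward and $m$ teachers whose sorted rationalities are at least $b_1\ge\dots\ge b_m$, the minimax number of labels for an $\varepsilon$-optimal policy is, up to logarithmic factors,

$$
\frac{d}{\varepsilon^2}\,\max_{\sqrt d\le s\le d}\ \min_{1\le q\le m}\left\{\frac{s}{b_q^2}+\frac{md}{s^2(b_1^2+\dots+b_q^2)}\right\}.
$$

For one expert of rationality $1$ in a crowd of rationality $b$, this is of order $\varepsilon^{-2}\big(d^2+\min\{md,\ m^{1/3}(d/b)^{4/3},\ d^2/b^2\}\big)$. The cube-root term appears because weak teachers help to write the tests that reveal the expert. The lower bound uses a random code of responses on which no adaptive learner can write good tests early. When rationalities depend on the prompt category, the worst case over panels with an expert in each category is $d(d+m)/\varepsilon^2$ up to logarithmic factors, for any number of categories.

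## 1 Introduction

Reward models for language models are fitted to pairwise preferences, and the teachers who supply them differ in reliability. Liu, Shi and Sun (2024) give each teacher a rationality parameter that may depend on the category of the prompt. They select conversations and teachers together by sequential $D$-optimal design and obtain sub-optimality of order $T^{-1/2}$, up to logarithms, from $T$ labels. Their theory takes the rationalities as given. In applications, the method has three steps:

1. **Calibration:** estimate the rationalities from earlier preference data.
2. **Selection:** treat these estimates as exact and choose conversations and teachers.
3. **Policy learning:** derive a policy from the fitted reward.

We ask how far the guarantee can be extended when the labels in the first step are counted too. There are three difficulties. (i) A teacher can be tested efficiently only on conversations whose responses differ noticeably in reward. (ii) Finding such conversations requires knowledge of the reward, which in turn requires a good teacher. (iii) A teacher who is good in one category may be useless in another.

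### 1.1 Our Contribution

- **Lower bound.** For every profile of rationalities, we prove the lower bound displayed in the abstract, losing one factor $\log d$. It covers all adaptive algorithms and needs only one prompt.
- **Matching algorithm.** With one category, a single algorithm attains the bound for every feature map and every profile, up to logarithmic factors. It does not know the profile.
- **Many categories.** The worst-case cost of locating the experts does not grow with the number $g$ of categories, although there are $mg$ unknown rationalities.
- **Examples.** Teachers whom $D$-optimal design would never query can reduce the label complexity by a polynomial factor in $d$.

### 1.2 Related Literature

Table 1 places the results among the closest work. To our knowledge, no earlier lower bound captures the cost of unknown rationalities in the linear Bradley–Terry–Luce (BTL) model.

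**Table 1.** Scope of the theoretical guarantees.

| Papers | Teacher selection | Unknown teacher quality | Linear BTL reward |
|---|:-:|:-:|:-:|
| Das et al. (2024); Scheid et al. (2024); Zhao and Jun (2026) | | | ✓ |
| Barnett et al. (2023); Liu, Shi and Sun (2024) | ✓ | | ✓ |
| Wu et al. (2022) | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ |

**Teacher Selection.** Barnett et al. (2023), Freedman et al. (2023) and Liu, Shi and Sun (2024) observe that a noisy teacher can be more informative than an accurate one whose answers saturate. Our logits lie in $[-1,1]$, where this does not happen, so weak teachers are useful here for a different reason.

**Unknown Teacher Quality.** Jin et al. (2020) and Shejole et al. (2026) fit rewards and rationalities jointly from collected comparisons. Wu et al. (2022) eliminate inaccurate users while ranking items and name the heterogeneous BTL model as a future direction. In their model, accuracy is the same on every pair, so difficulty (i) is absent. Awasthi et al. (2017) search for test cases that expose bad labelers in crowdsourced classification, with the help of a few trusted labels.

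**Structured Bandits.** Our logit is a product of a teacher factor and a conversation factor, as in rank-one and bilinear bandits (Katariya et al., 2017; Jun et al., 2019). Rajaraman et al. (2023) bound how quickly a learner can increase its signal in ridge bandits on the Euclidean ball. We need such a bound for the worst response set. Nearly orthogonal features are a standard source of lower bounds (Lattimore et al., 2020). The new step is to control how well an adaptive learner can align with the *incorrect* responses. Other borrowed tools are credited where they are used.

### 1.3 Paper Organization

Section 2 gives the model, Section 3 the algorithms, and Section 4 the theorems. Section 5 evaluates the rate for two families of panels, and Section 6 lists what remains open. The Supplementary Materials contain the proofs.

## 2 Problem Setting

An *environment* consists of finite sets $\mathcal X$ of prompts and $\mathcal A$ of responses, a distribution $\rho$ on $\mathcal X$, features $\phi(x,a)\in\mathbb R^d$, and categories $k(x)\in\{1,\dots,g\}$. The learner knows the environment. The reward is $\theta_*^\top\phi(x,a)$, with $\theta_*$ unknown.

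A *conversation* $(x,a,a')$ has difference vector $z=\phi(x,a)-\phi(x,a')$. Let $\mathcal Z_x$ be the set of these vectors at $x$, and let $\mathcal Z=\bigcup_x\mathcal Z_x$. Teacher $j\in\{1,\dots,m\}$ prefers $a$ with probability

$$
\mu\big(\beta_j^{(k(x))}\theta_*^\top z\big),\qquad \mu(t)=(1+e^{-t})^{-1}.
$$

This is Model III of Liu, Shi and Sun (2024), and $g=1$ is their Model II. Queries are adaptive and may be repeated, each with fresh noise. The *panel* $(\beta_j^{(k)})$ is unknown. Throughout,

$$
\|\theta_*\|\le1,\qquad \|\phi(x,a)\|\le\tfrac12,\qquad 0\le\beta_j^{(k)}\le1.
$$

A policy $\pi:\mathcal X\to\mathcal A$ has sub-optimality

$$
\mathsf{SubOpt}(\pi)=\mathbb E_{x\sim\rho}\max_a\theta_*^\top\{\phi(x,a)-\phi(x,\pi(x))\}.
$$

A *profile* is a vector $\mathbf b$ with $1\ge b_1\ge\dots\ge b_m\ge0$ and $b_1>0$. A panel *meets* $\mathbf b$ if, in each category and for each $j$, its $j$th largest rationality is at least $b_j$. Put $S_q=b_1^2+\dots+b_q^2$ and

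$$
\Psi=\Psi_d(\mathbf b)=\max_{\sqrt d\le s\le d}\ \min_{1\le q\le m}\left\{\frac{s}{b_q^2}+\frac{md}{s^2S_q}\right\},\tag{1}
$$

where $1/0=\infty$. Taking $s=d$ for one inequality and $q=1$ for the other gives $d/b_1^2\le\Psi\le(d+m)/b_1^2$.

Let $T^*_g(\varepsilon,\mathbf b)$ be the least budget with the following property. For every $d$-dimensional environment with at most $g$ categories, some algorithm within this budget achieves $\mathbb P(\mathsf{SubOpt}>\varepsilon)\le1/4$ for all $\theta_*$ and all panels meeting $\mathbf b$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|v\|_A^2=v^\top Av$, and $\widetilde\Theta$ hides logarithmic factors.

## 3 Learning from Teachers of Unknown Rationality

### 3.1 Screening Teachers

A *test* is a distribution $Q$ on the conversations of one category. Its *strength* is $\mathbb E_{z\sim Q}(\theta_*^\top z)^2$. A stronger test finds good teachers with fewer labels.

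**Lemma 1.** *For $v,\delta\in(0,1]$, there is a procedure $\mathrm{Screen}(Q,v)$ that uses at most $Cv^{-1}\log^4(3/(v\delta))$ labels and returns a teacher. Suppose the rationalities in the category meet $\mathbf b$ and*

$$
\frac{S_q}{m}\,\mathbb E_{z\sim Q}(\theta_*^\top z)^2\ge v.
$$

*Then, with probability at least $1-\delta$, the returned teacher has rationality at least $b_q/4$. The procedure uses neither $\mathbf b$ nor $q$.*

### 3.2 Writing Stronger Tests

We next use a teacher to improve the test. It helps to convert binary labels into Gaussian observations first.

**Lemma 2.** *Let $\delta\in(0,1/2)$ and let $n\ge\log(4/\delta)$ be an integer. From $Cn\log(n/\delta)$ labels with a common unknown logit $t\in[-1,1]$, one can generate a variable whose law is within total variation distance $\delta$ of $\mathcal N(t,1/n)$.*

For a finite set $\mathcal P=-\mathcal P$ in the unit ball of $\mathbb R^N$, write $\|t\|_{\mathcal P}=\max_{p\in\mathcal P}\langle p,t\rangle$. A Gaussian observation of $t$ with precision of order $N/\|t\|_{\mathcal P}^2$ per coordinate suffices to find a nearly maximizing $p$. The next lemma shows that a fraction $\kappa$ of this precision always yields a fraction of order $\kappa$ of the maximum.

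**Lemma 3.** *For $n>0$ and $\kappa\in(0,1]$, there is a randomized rule $\hat p:\mathbb R^N\to\mathcal P$, depending only on $(\mathcal P,n,\kappa)$, with the following properties whenever $n\|t\|_{\mathcal P}^2\ge\kappa N$.*

*(i) If $Y\sim\mathcal N(t,I/n)$, then $\mathbb E\langle\hat p(Y),t\rangle\ge\frac25\kappa\|t\|_{\mathcal P}$.*

*(ii) Let $J\ge4\log_2(5/(2\kappa))$ and $Y\sim\mathcal N(t,I/(nJ))$. Let $Q_Y$ be the law, given $Y$, of $\hat p(Y+G')$, where $G'\sim\mathcal N(0,(1-1/J)I/n)$ is independent. With probability at least $1/8$,*

$$
\mathbb E_{p\sim Q_Y}\langle p,t\rangle^2\ge\kappa^2\|t\|_{\mathcal P}^2/16.
$$

By Lemma S3, there are $z_1,\dots,z_{2d}\in\mathcal Z$ and a linear map $\psi$ with $z=\sum_i\psi_i(z)z_i$ and $\|\psi(z)\|\le1$ for all $z\in\mathcal Z$. We take $\mathcal P=\psi(\mathcal Z)$ and identify distributions on $\mathcal P$ with tests.

> **Algorithm 1: Alternating tests and teachers (one category).**
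>
> **Input:** an integer $n\ge1$ and $\delta\in(0,1/2)$.
>
> Put $L=\log(3dn/\delta)$ and $J=\lceil C_0L\rceil$, with $C_0$ a large constant. Put $s_\ell=\min\{2^\ell\sqrt d,d\}$, and let $\ell_*$ be the first index with $s_\ell=d$. Let $Q_0$ be uniform on $z_1,\dots,z_{2d}$. Run all subroutines with failure probability $\delta'=\delta/(4dJ(\ell_*+1))$.
>
> To *measure* teacher $j$, apply Lemma 2 with precision $nJ$ to each $z_i$. This gives a vector $Y\in\mathbb R^{2d}$.
>
> For $\ell=0,\dots,\ell_*$:
>
> 1. Set $j_\ell=\mathrm{Screen}(Q_\ell,1/(dn))$.
> 2. If $\ell<\ell_*$, measure $j_\ell$ independently $J$ times. Let $Q_{\ell+1}$ be the average of the $J$ tests $Q_Y$ from Lemma 3 with $\kappa=s_{\ell+1}/d$.
>
> Measure $j_{\ell_*}$ once. Choose $\hat\theta$ with $\hat\theta^\top z=\langle\psi(z),Y\rangle$ on $\mathcal Z$.
>
> **Output:** the greedy policy for $\hat\theta$.

### 3.3 Sharing Information Across Categories

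A teacher of unknown rationality reveals reward differences only up to a positive factor. Measuring $r$ conversations at one prompt therefore gives $r-1$ approximate homogeneous linear constraints on $\theta_*$ and one sign. These constraints are valid in every category.

Algorithm 2 stores the constraints in a matrix $H$ and the signs in a convex body $W$. For each prompt $x$, choose $z_1(x)=\phi(x,a)-\phi(x,a')$ to maximize $\|z\|_{H^{-1}}$ over $\mathcal Z_x$. Order $a,a'$ so that $z_1(x)$ has nonnegative inner product with the centroid of $W$. The *current policy* plays $a$.

> **Algorithm 2: Screening across categories.**
>
> **Input:** a power of two $\eta\le1/2$.
>
> Put $D=\lceil C_0d\log(d/\eta)\rceil$, $H=I$ and $W=\{\theta:\|\theta\|\le2\}$. Repeat the following $D/\eta$ times. "Skip" ends the current round.
>
> 1. Draw $x\sim\rho$. Draw $\tau\in\{1,\frac12,\dots,\eta\}$ with probability $\tau/2$, and skip with the remaining probability. Put $\lambda=100D/\tau^2$.
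> 2. Start a list with $z_1=z_1(x)$, and write $H_i=H+\lambda\sum_{l\le i}z_lz_l^\top$. While some $z\in\mathcal Z_x$ has $\lambda\|z\|_{H_i^{-1}}^2>3$, append it as $z_{i+1}$. Let $Z=(z_1,\dots,z_r)$ be the final matrix.
> 3. Skip with probability $1-1/r$. Otherwise run Screen on the uniform distribution over the list, with $v=\tau^2/(400mr)$. Estimate the returned teacher's $r$ logits, each within $\alpha=\tau/(40\sqrt D)$, obtaining $y\in\mathbb R^r$. Allow total failure probability $\eta/(50D)$ in this step.
> 4. Skip if $\|y\|<\tau/10$. If $r\ge2$, add $\lambda Z(I-yy^\top/\|y\|^2)Z^\top$ to $H$. If $r=1$ and $y<0$, intersect $W$ with $\{\theta:\theta^\top z_1\le0\}$.
>
> **Output:** the policy held at the start of a uniformly random round.

## 4 Theoretical Analysis

Theorem 1 is the lower bound. Theorem 2 shows that it is sharp for every profile when there is one category. Theorem 3 shows that it is sharp in the worst case over profiles for any number of categories.

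**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. For every $d\ge d_0$ and every profile $\mathbf b$, there is an environment with one prompt such that, if $0<\varepsilon\le1/32$ and an algorithm uses at most*

$$
\frac{c\,d\,\Psi_d(\mathbf b)}{\varepsilon^2\log d}
$$

*labels, then $\mathbb P(\mathsf{SubOpt}\ge2\varepsilon)\ge0.8$ for some $\theta_*$ and some panel meeting $\mathbf b$.*

**Theorem 2.** *Let $g=1$. Algorithm 1 uses at most $CdnL^5$ labels. If the panel meets $\mathbf b$, then with probability at least $1-\delta$,*

$$
\mathsf{SubOpt}\le C\sqrt{L\,\Psi_d(\mathbf b)/n}.
$$

*Hence, for $d\ge d_0$ and $\varepsilon\le1/32$,*

$$
\frac{c\,d\Psi}{\varepsilon^2\log d}\le T_1^*(\varepsilon,\mathbf b)\le\frac{C\,d\Psi}{\varepsilon^2}\log^6\frac{d\Psi}{\varepsilon}.
$$

The two terms in (1) are the two costs of the alternation. A teacher of rationality $b_q$ needs about $ds/(b_q^2\varepsilon^2)$ labels to produce a test with reward gap $\varepsilon s/d$. Such a test needs about $md^2/(s^2S_q\varepsilon^2)$ labels to find that teacher. The learner chooses $q$ at each level $s$, and the most expensive level determines the total.

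Running Algorithm 1 separately in each category extends the characterization to every fixed $g$. The next bound has no dependence on $g$.

**Theorem 3.** *For all $g$, all profiles and $\varepsilon\le1/2$,*

$$
T_g^*(\varepsilon,\mathbf b)\le\frac{C\,d(d+m)}{b_1^2\varepsilon^2}\log^6\frac{dm}{b_1\varepsilon}.
$$

*For $\mathbf b=(b_1,0,\dots,0)$, Theorem 1 matches this bound up to logarithmic factors, for every $g$.*

**Remark 1.** Center the features at a reference response for each prompt. The Kiefer–Wolfowitz theorem then bounds the coverage factor in Theorem 3 of Liu, Shi and Sun (2024) by $C\sqrt d/b_1$. Their guarantee becomes $d/(b_1\sqrt T)$, up to logarithms. Once calibration labels are counted, the minimax rate for $g=1$ is $\sqrt{d\Psi/T}$. The ratio can be of order $\sqrt{1+m/d}$. Our hard parameter $\theta_*$ scales with $\varepsilon$, so this does not conflict with their asymptotics at a fixed parameter.

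## 5 Examples

### 5.1 One Expert in a Crowd

**Corollary 1.** *For $m\ge2$, $\mathbf b=(1,b,\dots,b)$, $d\ge d_0$ and $\varepsilon\le1/32$,*

$$
T_1^*(\varepsilon,\mathbf b)=\widetilde\Theta\left(\frac1{\varepsilon^2}\left[d^2+\min\left\{md,\ \frac{m^{1/3}d^{4/3}}{b^{4/3}},\ \frac{d^2}{b^2}\right\}\right]\right).
$$

*Proof.* In (1), the choice $q=1$ gives $s+md/s^2$. Among $q\ge2$, the best choice is $q=m$, which gives a value between $s/b^2$ and $2s/b^2$. Hence $\Psi$ is within constant factors of $d+\max_s\min\{s/b^2,md/s^2\}$. The two functions cross at $s=(mdb^2)^{1/3}$. Restricting $s$ to $[\sqrt d,d]$ gives the three cases. ∎

The cube-root term attains the minimum when $\sqrt d\le mb^2\le d^2$. Table 2 shows one such panel.

**Table 2.** Label complexity for $m=d^2$, up to logarithmic factors.

| Panel | Labels |
|---|---|
| One expert whose identity is known | $d^2/\varepsilon^2$ |
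| One hidden expert, all others of rationality $0$ | $d^3/\varepsilon^2$ |
| No expert, all teachers of rationality $d^{-1/2}$ | $d^3/\varepsilon^2$ |
| One hidden expert, all others of rationality $d^{-1/2}$ | $d^{8/3}/\varepsilon^2$ |

The first and third rows follow from the case $m=1$. Since $t^2\mu'(t)$ increases on $[0,1]$, a $D$-optimal design with known rationalities would never use the crowd in the last row. With unknown rationalities, that crowd saves a factor $d^{1/3}$. Theorem 1 shows that the remaining factor $d^{2/3}$ cannot be removed.

### 5.2 Polynomially Decaying Rationality

Let $b_j=j^{-a}$ for a fixed $a\in(0,1/2)$, and let $m\ge d^2$. Then $S_q\asymp q^{1-2a}$, and the terms in (1) balance at $q\asymp md/s^3$. Their common order is $(md)^{2a}s^{1-6a}$, so

$$
\Psi\asymp m^{2a}d^{\max\{1-4a,\ 1/2-a\}}.
$$

For $a>1/6$, the first level is the most expensive. For $a<1/6$, the last level is.

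## 6 Conclusion

Unknown rationalities preserve the $T^{-1/2}$ rate of dual active learning, but they can change its dependence on the dimension and the panel by polynomial factors. Formula (1) gives this dependence for a bounded number of categories.

Several questions remain. For large $g$ and a general profile, our bounds place $\varepsilon^2T_g^*$ only between $d\Psi$ and $d\min\{g\Psi,(d+m)/b_1^2\}$, up to logarithms. The rule in Lemma 3 comes from a minimax argument, and we do not give an efficient implementation. The upper bounds also rely on bounded logits and on independent answers to repeated queries.

## References

- Andrews, D. F. and Mallows, C. L. (1974). Scale mixtures of normal distributions. *JRSS B*.
- Awasthi, P., Blum, A., Haghtalab, N. and Mansour, Y. (2017). Efficient PAC learning from the crowd. arXiv:1703.07432.
- Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.*
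- Barnett, P., Freedman, R., Svegliato, J. and Russell, S. (2023). Active reward learning from multiple teachers. arXiv:2303.00894.
- Bhaskara, A., Mahabadi, S. and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Das, N., Chakraborty, S., Pacchiano, A. and Chowdhury, S. R. (2024). Active preference optimization for sample efficient RLHF. Preprint.
- Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*.
- Freedman, R., Svegliato, J., Wray, K. and Russell, S. (2023). Active teacher selection for reward learning. arXiv:2310.15288.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*
- Hazan, E. and Karnin, Z. (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR*.
- Jin, T., Xu, P., Gu, Q. and Farnoud, F. (2020). Rank aggregation via heterogeneous Thurstone preference models. *AAAI*.
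- Jun, K.-S., Willett, R., Wright, S. and Nowak, R. (2019). Bilinear bandits with low-rank structure. arXiv:1901.02470.
- Katariya, S., Kveton, B., Szepesvári, C., Vernade, C. and Wen, Z. (2017). Stochastic rank-1 bandits. arXiv:1608.03023.
- Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. arXiv:1911.07676.
- Levin, L. A. (1985). One-way functions and pseudorandom generators. *STOC*.
- Liu, P., Shi, C. and Sun, W. W. (2024). Dual active learning for reinforcement learning from human feedback. arXiv:2410.02504.
- Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.*
- Rajaraman, N., Han, Y., Jiao, J. and Ramchandran, K. (2023). Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
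- Scheid, A. et al. (2024). Optimal design for reward modeling in RLHF. Preprint.
- Shejole, K. S., Agarwal, T., Agarwal, A. and Ghosh, A. (2026). Finding the signal in the spam: jointly learning rewards and worker reliability from pairwise comparisons. arXiv:2608.10045.
- Stefanski, L. A. (1991). A normal scale mixture representation of the logistic distribution. *Statist. Probab. Lett.*
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, Y., Jin, T., Lou, H., Xu, P., Farnoud, F. and Gu, Q. (2022). Adaptive sampling for heterogeneous rank aggregation from noisy pairwise comparisons. arXiv:2110.04136.
- Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inf. Theory*.
- Zhao, Y. and Jun, K.-S. (2026). Towards optimality in active preference learning. arXiv:2602.01581.

# Supplementary Materials

Section S.1 proves the theorems and Lemmas 1–3. Section S.2 states the standard facts that they use.

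## S.1 Proofs

### S.1.1 Proof of Theorem 1

The responses form a random code, and the reward parameter points toward one codeword. We first replace this parameter by a Gaussian vector and remove the experts. In that experiment, every test the learner writes is weak. We then restore the experts, and finally the codeword.

**Lemma S1.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for all large $d$. If $200\sqrt d\le u\le c_0d$ and $K=\lfloor e^u\rfloor$, there are $v_1,\dots,v_K\in\mathbb R^d$ with these properties.*

*(a) $3d/4\le\|v_a\|^2\le2d$ for all $a$, and $|\langle v_a,v_{a'}\rangle|\le d/4$ for $a\ne a'$.*

*(b) If $0\preceq A\preceq I$ and $\operatorname{tr}A\le u$, fewer than $d$ indices satisfy $v_a^\top Av_a>25u$.*

*(c) With $\gamma_d=\mathcal N(0,I_d)$, every polynomial $f$ of degree at most two satisfies*

$$
\big|K^{-1}\#\{a:f(v_a)>0\}-\gamma_d(f>0)\big|\le e^{-u/3}.
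$$

*Proof.* Draw the vectors independently from $\gamma_d$. By Bernstein's inequality, (a) fails with probability at most $CK^2e^{-cd}$. This tends to zero when $c_0$ is small.

For (b), let $G$ be the matrix formed by $d$ specified vectors, and put $F(G)=\sup_A\|A^{1/2}G\|_F$, with $A$ as in (b). The function $F$ is $1$-Lipschitz and is at most $\sqrt u\,\|G\|_{\rm op}$. Lemma S4(b) gives $\mathbb EF\le2\sqrt{ud}$ and

$$
\mathbb P(F>5\sqrt{ud})\le e^{-9ud/2}.
$$

A violation of (b) gives $F^2>25ud$ for one of at most $e^{ud}$ index sets. Its probability therefore tends to zero.

By Lemma S4(c) and Markov's inequality, (c) fails with probability at most $Cde^{u/3}/\sqrt K$, which also tends to zero. ∎

**The instances.** Let $s$ attain the maximum in (1). Set $S_0=b_{m+1}=0$. Let $q\in\{0,\dots,m\}$ be the largest index with $md/(s^2S_q)\ge\Psi/2$, and put $b=b_{q+1}$. If $q<m$, then (1) forces $s/b^2\ge\Psi/2$. Thus in all cases

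$$
b^2\le\frac{2s}{\Psi},\qquad\frac{S_q}{m}\le\frac{2d}{s^2\Psi}.\tag{S1}
$$

Apply Lemma S1 with $u=\max\{c_0s,200\sqrt d\}$, so that $c_0s\le u\le200s$. Use one prompt and $K$ responses, with

$$
\phi(a)=\frac{v_a}{4\sqrt d},\qquad\theta(w)=\frac{16\varepsilon w}{\sqrt d}.
$$

By (a), the norm bounds hold for $\theta_*=\theta(v_a)$. Under this parameter, every response other than $a$ loses at least $2\varepsilon$.

Let $\sigma$ be a uniformly random injection from $\{1,\dots,q\}$ into the teachers. *Panel $\sigma$* gives rationality $b_i$ to teacher $\sigma(i)$ and rationality $b$ to everyone else. It meets $\mathbf b$. Write $\beta_j$ for its rationalities. The *flat panel* gives everyone rationality $b$.

**Gaussian observations.** Consider an algorithm that uses exactly $T\le c_1d\Psi/(\varepsilon^2\log d)$ labels, where $c_1$ is a small constant. Constants denoted by $C$ do not depend on $c_1$.

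Let $\omega_1,\dots,\omega_T$ be independent copies of the variable in Lemma S4(a). The answer to the query $(j_t,a_t,a_t')$ can be generated as $\mathbf 1\{Y_t>0\}$, where

$$
Y_t=\beta_{j_t}\langle\xi_t,w\rangle+G_t,\qquad\xi_t=\frac{4\varepsilon\sqrt{\omega_t}}{d}(v_{a_t}-v_{a_t'}),
$$

and the $G_t$ are independent standard normals.

With probability at least $0.99$, we have $\sum_t\omega_t\le100T\,\mathbb E\omega$. Fix any such sequence for the rest of the proof. Then

$$
\Omega:=\frac{\varepsilon^2}{d}\sum_t\omega_t\le\frac{Cc_1\Psi}{\log d},\qquad\sum_t\|\xi_t\|^2\le128\,\Omega.\tag{S2}
$$

The *transcript* consists of the algorithm's random seed and $Y_1,\dots,Y_T$. Let $\mathcal F_t$ be generated by the seed and $Y_1,\dots,Y_t$. We compare three joint laws of $\sigma$, $w$ and the transcript:

- Under $\mathbb P_0$, $w\sim\gamma_d$ and the flat panel answers. The injection $\sigma$ is independent of everything else.
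- Under $\mathbb P_1$, $w\sim\gamma_d$ and panel $\sigma$ answers.
- Under $\mathbb P_2$, $w$ is uniform on the code and panel $\sigma$ answers.

Only $\mathbb P_2$ needs to be supported on admissible instances.

**Step 1: every test is weak.**

**Lemma S2.** *If $c_1$ is small enough, every $\mathcal F_{t-1}$-measurable response $a$ satisfies $\mathbb E_0\langle v_a,w\rangle^2\le Cs^2\log d$.*

*Proof.* Under $\mathbb P_0$, the posterior given $\mathcal F_t$ is $\mathcal N(\bar w_t,I-A_t)$, where

$$
A_t=I-\Big(I+b^2\sum_{i\le t}\xi_i\xi_i^\top\Big)^{-1}.
$$

The matrices $A_t$ are increasing, lie between $0$ and $I$, and are $\mathcal F_{t-1}$-measurable. By (S1) and (S2), $\operatorname{tr}A_T\le Cc_1s\le u$. Given $\mathcal F_{t-1}$, the increment $\bar w_t-\bar w_{t-1}$ has law $\mathcal N(0,A_t-A_{t-1})$.

For each $a$, let $\tau_a$ be the last time $t\in\{0,\dots,T\}$ with $v_a^\top A_tv_a\le25u$. This is a stopping time because $A_{t+1}$ is $\mathcal F_t$-measurable. The exponential martingale inequality gives

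$$
\mathbb P_0\Big(\max_{t\le\tau_a}|\langle v_a,\bar w_t\rangle|>y\Big)\le2e^{-y^2/(50u)}.
$$

Let $R$ be the largest of these maxima over all $K$ codewords. A union bound and integration give $\mathbb E_0R^2\le Cu\log(2K)\le Cu^2$.

By Lemma S1(b) applied to $A_T$, fewer than $d$ codewords have $\tau_a<T$. Order them by $\tau_a$, breaking ties by index. If $a(i)$ is the $i$th, put

$$
E_i=\langle v_{a(i)},w-\bar w_{\tau_{a(i)}}\rangle,
$$

and put $E_i=0$ if there is no $i$th. The event $\{a(i)=a,\ \tau_a=t\}$ belongs to $\mathcal F_t$. On this event, given $\mathcal F_t$, the variable $E_i$ is centered Gaussian with variance at most $2d$. Hence $\mathbb E_0\max_{i<d}E_i^2\le Cd\log d$.

Now let $a$ be $\mathcal F_{t-1}$-measurable. Treating $\tau_a\ge t-1$ and $\tau_a<t-1$ separately gives

$$
|\langle v_a,w\rangle|\le R+\max_i|E_i|+|\langle v_a,w-\bar w_{t-1}\rangle|.
$$

The last term has second moment at most $2d$. The result follows from $u\le200s$ and $d\le s^2$. ∎

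**Step 2: the experts remain hidden.** Under $\mathbb P_0$, the injection $\sigma$ is independent of $w$ and the transcript. For each fixed teacher $j$,

$$
\mathbb E(\beta_j-b)^2\le S_q/m,\qquad\mathbb E\beta_j^2\le b^2+S_q/m.
$$

The chain rule, Lemma S2, (S1) and (S2) yield

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac12\sum_t\mathbb E_0\big[(\beta_{j_t}-b)^2\langle\xi_t,w\rangle^2\big]\le C\,\frac{S_q}{m}\,\frac{\Omega}{d}\,s^2\log d\le Cc_1.
$$

Put $B=\sum_t\beta_{j_t}^2\xi_t\xi_t^\top$, a function of $\sigma$ and the transcript. Similarly,

$$
\mathbb E_0\operatorname{tr}B\le128\,\Omega\,(b^2+S_q/m)\le Cc_1s.
$$

For small $c_1$, the inequalities of Markov and Pinsker give

$$
\mathbb P_1(\operatorname{tr}B>u/4)\le0.01.\tag{S3}
$$

**Step 3: return to the code.** This is a soft-covering argument in the spirit of Wyner (1975). Lemma S1(c) makes it uniform over adaptive algorithms.

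Under $\mathbb P_1$, the posterior of $w$ given $\sigma$ and the transcript is Gaussian, with some mean $\bar w$ and covariance $(I+B)^{-1}$. Its density $\Lambda$ with respect to $\gamma_d$ satisfies

$$
2\log\Lambda(w)=\log\det(I+B)+\|w\|^2-\|w-\bar w\|_{I+B}^2.
$$

Both squared norms have law $\chi_d^2$ under $\mathbb P_1$. By Chebyshev's inequality, each differs from $d$ by more than $u/8$ with probability at most $128d/u^2\le0.0032$. Also $\log\det(I+B)\le\operatorname{tr}B$. With $h=e^{u/4}$, inequality (S3) therefore gives

$$
\mathbb P_1(\Lambda(w)\le h)\ge0.98.
$$

By Bayes' formula, every event $E$ determined by $\sigma$ and the transcript satisfies

$$
\mathbb P_2(E,\ w=v_a)=K^{-1}\mathbb E_1[\mathbf 1_E\Lambda(v_a)].
$$

Write $\min\{\Lambda,h\}=\int_0^h\mathbf 1\{\Lambda>y\}\,dy$. Since $\log\Lambda$ is quadratic, Lemma S1(c) applies to each level set. For the output response $\hat a$, we obtain

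$$
\begin{aligned}
\mathbb P_2(w\ne v_{\hat a})
&\ge\mathbb E_1\Big[K^{-1}\sum_a\min\{\Lambda(v_a),h\}\Big]-h/K\\
&\ge\mathbb E_1\int\min\{\Lambda,h\}\,d\gamma_d-he^{-u/3}-h/K\\
&\ge\mathbb P_1(\Lambda(w)\le h)-e^{-u/12}-h/K\ \ge\ 0.9
\end{aligned}
$$

for large $d$. Averaging over $(\omega_t)$ leaves an error probability of at least $0.99\cdot0.9>0.8$. Some codeword and some panel have an error probability at least this large. ∎

### S.1.2 Proof of Lemma 1

The procedure spends equal effort at all signal scales, a device that goes back to Levin (1985). Call $\beta_j|\theta_*^\top z|$ the *signal* of the pair $(j,z)$. By Hoeffding's inequality, a logit in $[-1,1]$ can be estimated within $\alpha\le1$, with failure probability $\delta_0$, from $C\alpha^{-2}\log(2/\delta_0)$ labels.

Put $L_0=\log(3/(v\delta))$. Let $h_0$ be the largest power of two not exceeding $\sqrt{v/2}$, and let $\mathcal H=\{1,\frac12,\dots,h_0\}$. For each $h\in\mathcal H$:

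1. Draw $\lceil CL_0^2h^2/v\rceil$ independent pairs, each consisting of a uniform teacher and an independent conversation from $Q$.
2. Estimate their signals within $h/8$. Let $z_h$ be the conversation in the pair with the largest estimate.
3. Estimate the signal of each sampled teacher on $z_h$ within $h/8$. Let $j_h$ have the largest estimate.

Finally, estimate the signals of all pairs $(j_h,z_{h'})$ within $h_0/8$, and return the teacher in the winning pair.

There are at most $CL_0^2/v$ estimates. Making all of them accurate with probability $1-\delta/2$ costs $CL_0^3/v$ labels per scale and $CL_0^3/v$ for the final step. This proves the label bound.

For a random pair, let $V=\beta_j|\theta_*^\top z|\mathbf 1\{\beta_j\ge b_q\}$. The hypothesis gives $\mathbb EV^2\ge v$, while

$$
V^2\le v/2+4\sum_{h\in\mathcal H}h^2\mathbf 1\{V\ge h\}.
$$

Hence some $h$ has $\mathbb P(V\ge h)\ge v/(8|\mathcal H|h^2)$. With probability at least $1-\delta/2$, the sample at this scale contains a pair with $V\ge h$.

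Suppose this happens and all estimates are accurate. The pair that supplied $z_h$ has signal at least $3h/4$. The most rational sampled teacher thus has signal at least $3h/4$ on $z_h$, and has rationality at least $b_q$. Step 3 loses at most $h/4$ in signal. Therefore $\beta_{j_h}\ge2b_q/3$, and $(j_h,z_h)$ has signal at least $h/2$.

The largest signal in the final comparison is

$$
\max_h\beta_{j_h}\cdot\max_{h'}|\theta_*^\top z_{h'}|\ge h_0/2.
$$

The winning pair has at least half this signal. Its teacher therefore has rationality at least $\frac12\max_h\beta_{j_h}\ge b_q/3$. ∎

### S.1.3 Proof of Lemma 2

We let the labels drive a Markov chain with the acceptance rule of Barker (1965). Draw $U$ uniformly from $[0,1)$, and use the state space $(U+\mathbb Z)\cap[-3n,3n]$. At state $y$, request one label. If it is $1$, move up with probability $\mu(-(y+\frac12)/n)$. If it is $0$, move down with probability $\mu((y-\frac12)/n)$. Suppress moves that leave the state space.

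Apart from suppressed moves, the transition probabilities are

$$
P_+(y)=\mu(t)\,\mu\big(-(y+\tfrac12)/n\big),\qquad P_-(y)=\mu(-t)\,\mu\big((y-\tfrac12)/n\big).
$$

Let $f$ be the density of $\mathcal N(nt,n)$. Then

$$
\frac{P_+(y)}{P_-(y+1)}=e^{t-(y+1/2)/n}=\frac{f(y+1)}{f(y)},
$$

so the stationary law is proportional to $f$.

Since $P_+(y)+P_-(y+1)\le1$, two copies of the chain can be coupled so that they never cross. The drift $P_+-P_-$ decreases by at least $c/n$ between consecutive states, including at the ends. The expected distance between the copies therefore contracts by a factor $1-c/n$ per step. After $Cn\log(n/\delta)$ steps, the chain is within total variation distance $\delta/2$ of stationarity.

Averaged over $U$, the stationary law has density $f(y)/F(y)$ on $[-3n,3n]$, where $F(y)$ is the sum of $f$ over $(y+\mathbb Z)\cap[-3n,3n]$. Poisson summation gives

$$
F(y)\le1+2\sum_{k\ge1}e^{-2\pi^2nk^2}\le1+e^{-n}.
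$$

The mass of $f$ outside $[-3n,3n]$ is at most $2e^{-2n}$. The averaged stationary law is thus within $2e^{-n}\le\delta/2$ of $\mathcal N(nt,n)$. Output the final state divided by $n$. ∎

### S.1.4 Proof of Lemma 3

**A Bayesian inequality.** Let $t$ have a symmetric prior on finitely many nonzero vectors, with $\Delta=\mathbb E\|t\|_{\mathcal P}>0$. Let $Y\sim\mathcal N(t,I/n)$. We claim that

$$
\sup_{\hat p}\mathbb E\langle\hat p(Y),t\rangle\ge\Delta\Big[1-\big(1+2n\Delta^2/N\big)^{-1/2}\Big].\tag{S4}
$$

The proof uses a controlled form of stochastic localization (Eldan, 2013) and a covariance estimate related to the information ratio of Russo and Van Roy (2016).

Choose a maximizer $p(t)\in\mathcal P$ of $\langle p,t\rangle$, with $p(-t)=-p(t)$. Fix a large integer $k$ and put $h=n/k$. By sufficiency, observing $Y$ is equivalent to observing $Y_1,\dots,Y_k$, independent given $t$, each with law $\mathcal N(t,I/h)$.

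We retain only $\Pi_{i+1}Y_{i+1}$ at step $i+1$, where $\Pi_{i+1}$ is an orthogonal projection chosen from the previously retained data. Given the data retained through step $i$, let $\bar t_i$ and $\bar p_i$ be the posterior means of $t$ and $p(t)$. Let

$$
V_i=\operatorname{Cov}_i(t),\qquad\Gamma_i=\operatorname{Cov}_i(p(t),t),\qquad X_i=\langle\bar p_i,\bar t_i\rangle.
$$

Symmetry gives $X_0=0$. Since $\bar p_i\in\operatorname{conv}\mathcal P$,

$$
\operatorname{tr}\Gamma_i=\mathbb E_i\|t\|_{\mathcal P}-X_i\ge0.
$$

Sampling from the final posterior of $p(t)$ is a rule with expected payoff $\mathbb EX_k$.

Take an orthonormal eigenbasis $(e_l)$ of $V_i$, with eigenvalues $\lambda_l$. Put $\gamma_l=e_l^\top\Gamma_ie_l$ and $\zeta_l=\operatorname{Var}_i\langle p(t),e_l\rangle$. Then $\gamma_l^2\le\lambda_l\zeta_l$ and $\sum_l\zeta_l\le1$. Let $\Pi=\Pi_{i+1}$ project onto the span of those $e_l$ with $\gamma_l>0$. Hölder's inequality gives

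$$
\operatorname{tr}\Gamma_i\le\sum_{\gamma_l>0}(\lambda_l\gamma_l)^{1/3}\zeta_l^{1/3}\le\Big(N\sum_{\gamma_l>0}\lambda_l\gamma_l\Big)^{1/3}.\tag{S5}
$$

Write $Y_{i+1}=t+G/\sqrt h$. Bayes' formula multiplies the posterior weight of a support point $t'$ by

$$
1+\sqrt h\,\langle\Pi G,t'-\bar t_i\rangle+O(h).
$$

The remainder is $O(h)$ in $L^2$, uniformly over posteriors and projections, because the support is fixed and finite. Hence the increments of $\bar t_i$ and $\bar p_i$ are $\sqrt h\,V_i\Pi G+O(h)$ and $\sqrt h\,\Gamma_i\Pi G+O(h)$. Both sequences are martingales, so

$$
\mathbb E_i(X_{i+1}-X_i)=h\sum_{\gamma_l>0}\lambda_l\gamma_l+O(h^{3/2}).
$$

Put $D_i=\Delta-\mathbb EX_i=\mathbb E\operatorname{tr}\Gamma_i\in[0,2\Delta]$. By (S5) and Jensen's inequality,

$$
D_{i+1}\le D_i-hD_i^3/N+O(h^{3/2}),\qquad D_0=\Delta.
$$

For small $h$, the map $y\mapsto y-hy^3/N$ is increasing and $1$-Lipschitz on $[0,2\Delta]$. Thus $D_k$ exceeds the Euler approximation to $y'=-y^3/N$ by at most $O(kh^{3/2})$. Letting $k\to\infty$ gives $\limsup D_k\le(\Delta^{-2}+2n/N)^{-1/2}$, which proves (S4).

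**Part (i).** Let $\mathcal T=\{t:n\|t\|_{\mathcal P}^2\ge\kappa N\}$, and consider the payoff

$$
\mathbb E_t\langle\hat p(Y),t\rangle-\tfrac25\kappa\|t\|_{\mathcal P}.
$$

By concavity, $1-(1+2\kappa)^{-1/2}\ge2\kappa/5$ on $[0,1]$. So (S4) gives a rule with nonnegative average payoff under each finitely supported symmetric prior on $\mathcal T$.

For a prior that is not symmetric, take the rule for its symmetrization and output $\hat p(Y)$ or $-\hat p(-Y)$ with equal probability. The average payoff is again nonnegative.

Randomized rules form a convex, weak-$*$ compact subset of $L^\infty(\mathbb R^N;\mathbb R^{\mathcal P})$. Each payoff is affine and weak-$*$ continuous. The minimax theorem therefore gives, for each finite subset of $\mathcal T$, a rule with nonnegative payoff at all its points. Compactness gives one rule for all of $\mathcal T$.

**Part (ii).** Define

$$
f(y)=\mathbb E\langle\hat p(t+y/\sqrt n),t\rangle^2/\|t\|_{\mathcal P}^2\in[0,1],
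$$

where the expectation is over the rule's randomization. By (i), its Gaussian mean satisfies $\bar f\ge(2\kappa/5)^2$.

The ratio $\mathbb E_{p\sim Q_Y}\langle p,t\rangle^2/\|t\|_{\mathcal P}^2$ has the law of $U_rf(G)$, with $r=J^{-1/2}$ and $U_r$ as in Lemma S4(d). Its mean is $\bar f$. By that lemma and the bound on $J$,

$$
\mathbb E(U_rf)^2\le\bar f^{\,2J/(J+1)}\le2\bar f^{\,2}.
$$

The Paley–Zygmund inequality gives $\mathbb P(U_rf\ge\bar f/2)\ge1/8$. Finally, $\bar f/2\ge\kappa^2/16$. ∎

### S.1.5 Proof of Theorem 2

Choose $C_0$ so that $J\ge8\log(4/\delta')$ and $J\ge4\log_2(5\sqrt d/2)$. There are at most $CL$ rounds. In each, screening costs $CdnL^4$ labels and the measurements cost $CdnL^3$. This proves the label bound.

Put $\Delta=\max_{z\in\mathcal Z}\theta_*^\top z$. Every policy has sub-optimality at most $\Delta$, so we may assume

$$
n\Delta^2\ge64J\Psi.\tag{S6}
$$

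By Lemma 2, we may treat each measured coordinate as exactly Gaussian, at a cost of $\delta'$ in probability. Measuring teacher $j$ then gives $\mathcal N(t,I/(nJ))$, where $t_i=\beta_j\theta_*^\top z_i$. This vector satisfies $\langle\psi(z),t\rangle=\beta_j\theta_*^\top z$ and $\|t\|_{\mathcal P}=\beta_j\Delta$.

We prove by induction that, outside the failure events,

$$
\mathbb E_{z\sim Q_\ell}(\theta_*^\top z)^2\ge\frac{\Delta^2s_\ell^2}{16Jd^2},\qquad\beta_{j_\ell}^2\ge\frac{s_\ell}{16\Psi}.\tag{S7}
$$

The first inequality holds for $\ell=0$, because $\Delta^2\le\sum_i(\theta_*^\top z_i)^2$ and $s_0^2=d$.

Suppose it holds at level $\ell$. By (1), some $q$ satisfies $b_q^2\ge s_\ell/\Psi$ and $S_q/m\ge d/(s_\ell^2\Psi)$. By (S6),

$$
\frac{S_q}{m}\,\mathbb E_{z\sim Q_\ell}(\theta_*^\top z)^2\ge\frac{\Delta^2}{16Jd\Psi}\ge\frac1{dn}.
$$

Lemma 1 now gives the second inequality in (S7).

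If $\ell<\ell_*$, it follows that

$$
n\|t\|_{\mathcal P}^2=n\beta_{j_\ell}^2\Delta^2\ge4s_\ell\ge2s_{\ell+1}=\kappa\cdot2d.
$$

So Lemma 3(ii) applies. Except with probability $(7/8)^J\le\delta'$, one of the $J$ new tests has strength at least $\kappa^2\Delta^2/16$. Their average satisfies the first inequality in (S7) at level $\ell+1$.

The last teacher has rationality $\beta$ with $\beta^2\ge d/(16\Psi)$. With probability at least $1-\delta'$, the last measurement satisfies $\|Y-t\|\le C\sqrt{d/n}$. At any prompt, let $z$ be the optimal feature minus the chosen feature. Greediness gives $\langle\psi(z),Y\rangle\le0$, and hence

$$
\theta_*^\top z\le\|Y-t\|/\beta\le C\sqrt{\Psi/n}.
$$

There are at most $(2dJ+2)(\ell_*+1)$ failure events, so their total probability is at most $\delta$. The upper bound on $T_1^*$ follows by taking $\delta=1/4$ and $n=\lceil C\Psi\varepsilon^{-2}\log(d\Psi/\varepsilon)\rceil$. ∎

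### S.1.6 Proof of Theorem 3

We combine the usual determinant potential from linear bandits with the center-of-gravity method. Run Algorithm 2 with $\eta$ the largest power of two not exceeding $b_1\varepsilon/101$. Put $\theta_0=b_1\theta_*$. Let $R(x)\in[0,1]$ be the loss of the current policy at $x$ under $\theta_0$. Thus $\mathbb E_xR(x)=b_1\mathsf{SubOpt}$.

Each appended vector multiplies the determinant by more than $4$. Since $H\succeq I$, we have $4^{r-1}\le(1+r\lambda)^d$. For large $C_0$, this implies $r\le D$.

In Steps 1–3, assume that no subroutine has failed.

**Step 1: accepted measurements come from good teachers.** In a round that requests labels, let $\beta$ be the returned teacher's rationality. Let $\beta_{\max}\ge b_1$ be the largest rationality in the category, and put $t=Z^\top\theta_*$. Then

$$
\|y-\beta t\|\le\alpha\sqrt r\le\tau/40.
$$

Lemma 1, applied with the profile $(\beta_{\max},0,\dots,0)$, gives

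$$
\beta_{\max}\|t\|\ge\tau/20\quad\Longrightarrow\quad\beta\ge\beta_{\max}/4.\tag{S8}
$$

If $\|y\|\ge\tau/10$, then $\beta\|t\|\ge\tau/20$. Hence $\beta\ge b_1/4$ whenever an update occurs.

**Step 2: total progress is bounded.** Assign progress $r-1$ to an update of $H$, and progress $1$ to a cut of $W$.

For an update of $H$, put $G=\lambda Z^\top H^{-1}Z$ and $\Pi=I-yy^\top/\|y\|^2$. The construction of the list gives $\det(I+G)\ge(1+G_{11})4^{r-1}$. The choice of $z_1$ gives $\|I+G\|_{\rm op}\le r(1+G_{11})$. By eigenvalue interlacing, the update multiplies $\det H$ by

$$
\det(I+\Pi G\Pi)\ge\frac{\det(I+G)}{\|I+G\|_{\rm op}}\ge\frac{4^{r-1}}r\ge2^{r-1}.
$$

Let $U$ be the total progress from these updates. Since $r\le2(r-1)$, bounding the determinant through the trace gives

$$
2^U\le(1+200UD/\eta^2)^d.
$$

For large $C_0$, this implies $U\le D/3$.

By Step 1 and $\Pi y=0$, each update increases $\|\theta_0\|_H^2$ by

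$$
\lambda(b_1/\beta)^2\|\Pi(\beta t-y)\|^2\le16\lambda\alpha^2r=r.
$$

Consequently, at all times,

$$
\|\theta_0\|_H^2\le1+2U\le D.\tag{S9}
$$

A cut occurs only if $y\le-\tau/10$, which implies $\theta_*^\top z_1\le-\eta/20$. The ball of radius $\eta/20$ around $\theta_*$ therefore stays in $W$. By the orientation of $z_1$ and Lemma S4(e), each cut multiplies the volume of $W$ by at most $1-1/e$. There are at most $Cd\log(40/\eta)\le D/3$ cuts. Total progress is thus at most $D$.

**Step 3: a large loss forces progress.** Suppose $R(x)>\tau$ and the round requests labels. Let $z$ be the optimal feature at $x$ minus the feature chosen by the current policy. The stopping rule for the list and (S9) give

$$
\tau^2<(\theta_0^\top z)^2\le\frac3\lambda\|\theta_0\|_{H_r}^2\le0.03\tau^2+3b_1^2\|t\|^2.
$$

So $b_1\|t\|\ge\tau/2$. By (S8), $\beta\|t\|\ge\tau/8$, and therefore $\|y\|\ge\tau/10$. If $r\ge2$, the matrix $H$ is updated.

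If $r=1$, write $z=\omega z_1+z_\perp$, with $z_\perp$ orthogonal to $z_1$ in the $H^{-1}$ inner product. The vector $z+z_1$ belongs to $\mathcal Z_x$, so the maximality of $z_1$ implies $\omega\le0$. The Sherman–Morrison formula gives

$$
\|z_\perp\|_{H^{-1}}^2\le\|z\|_{H_1^{-1}}^2\le3/\lambda.
$$

By (S9), $|\theta_0^\top z_\perp|<\tau/5$. Since $\theta_0^\top z>\tau$, we must have $\theta_0^\top z_1<0$. Hence $y<0$ and $W$ is cut.

In both cases, the progress is at least $r/2$.

**Step 4: accuracy and cost.** Condition on a history without failures. Given $x$ and $\tau$, the round requests labels with probability $1/r$, and its subroutines then succeed with probability at least $1/2$. Its expected progress, counted only if they succeed, is at least

$$
\frac18\sum_\tau\tau\,\mathbb P_x(R(x)>\tau)\ge\frac18\big(\mathbb E_xR(x)-\eta\big)_+.
$$

Sum over the $D/\eta$ rounds and apply Step 2. For the output policy,

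$$
\mathbb E\big[(b_1\mathsf{SubOpt}-\eta)_+\mathbf 1\{\text{no failure}\}\big]\le8\eta.
$$

Failures have total probability at most $0.02$. Markov's inequality therefore gives $\mathbb P(b_1\mathsf{SubOpt}>101\eta)\le0.1$.

Put $L_1=\log(dm/\eta)$. A round that requests labels uses at most $Cr(m+D)\tau^{-2}L_1^4$ of them. Averaging over the coin and over $\tau$ gives at most $C(m+D)L_1^4/\eta$ labels per round. The expected total is at most

$$
CD(m+D)L_1^4/\eta^2\le Cd(d+m)L_1^6/\eta^2.
$$

Stopping at ten times this bound adds at most $0.1$ to the error probability. The total error probability is below $1/4$.

Finally, for $\mathbf b=(b_1,0,\dots,0)$, the choices $s=\sqrt d$ and $s=d$ in (1) give $\Psi\ge\max\{m,d\}/b_1^2$. The environment in Theorem 1 has one category, so its lower bound applies for every $g$. ∎

## S.2 Supporting Lemmas

**Lemma S3** (volumetric spanners; Hazan and Karnin, 2016; Bhaskara et al., 2023). *For a finite nonempty $\mathcal Z\subset\mathbb R^d$, there are $z_1,\dots,z_{2d}\in\mathcal Z$, with repetitions allowed, and a linear map $\psi:\operatorname{span}\mathcal Z\to\mathbb R^{2d}$ such that $z=\sum_i\psi_i(z)z_i$ and $\|\psi(z)\|\le1$ for every $z\in\mathcal Z$.*

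*Proof.* We recall the exchange argument. Work in $\operatorname{span}\mathcal Z$, and choose the vectors to maximize $\det M$, where $M=\sum_iz_iz_i^\top$. Some $i$ has $\|z_i\|_{M^{-1}}^2\le1/2$. Replacing $z_i$ by $z$ multiplies the determinant by at least

$$
(1-\|z_i\|_{M^{-1}}^2)(1+\|z\|_{M^{-1}}^2).
$$

Maximality gives $\|z\|_{M^{-1}}\le1$. Take $\psi_i(z)=z_i^\top M^{-1}z$. ∎

**Lemma S4.** *The following facts are known.*

*(a) (Andrews and Mallows, 1974; Stefanski, 1991.) Let $V$ have the Kolmogorov distribution, and put $\omega=1/(4V^2)$. Then $\mathbb E\omega<\infty$, and $\mu(t)=\mathbb P(\sqrt\omega\,t+G>0)$ for all $t$, where $G$ is an independent standard normal.*

*(b) (See Vershynin, 2018.) A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P(F>\mathbb EF+y)\le e^{-y^2/2}$ for $y\ge0$. A $d\times d$ standard Gaussian matrix has expected operator norm at most $2\sqrt d$.*

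*(c) (See Vershynin, 2018, Chapter 8.) For a class of sets of VC dimension $V$, the expected maximal difference between the true probability and the frequency in $K$ independent samples is at most $C\sqrt{V/K}$. Positivity sets of polynomials of degree at most two on $\mathbb R^d$ have $V\le(d+1)(d+2)/2$.*

*(d) (Nelson, 1973.) For $r\in[0,1]$, let $U_rf(y)=\mathbb Ef(ry+\sqrt{1-r^2}\,G)$, with $G$ a standard Gaussian vector. Then $\|U_rf\|_2\le\|f\|_{1+r^2}$ under the standard Gaussian measure.*

*(e) (Grünbaum, 1960.) A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*
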